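# Variance Matching Is the Freezing Point of Guidance

Claude

*Autonomous unpublished manuscript*

## Abstract

Backour et al. recently found that the guidance scales used in practice solve one equation: the guided prediction has the variance of the data. Their explanation redraws both models at every step, and the benefit it describes vanishes with the step size. We prove, in two settings, that for a fixed pair of models the same equation marks a phase transition, and that the likelihood of the samples peaks there.

First, we treat classifier-free guidance with exact denoisers. The data may be any distribution whose information content concentrates, and prompts are noisy embeddings. Suppose one scale $w_{\rm VM}$ matches the variance at all noise levels. Up to $w_{\rm VM}$, the sharpened distribution gains alignment linearly, loses no realism, and keeps a fraction $1-w^2/w_{\rm VM}^2$ of the entropy of the data. Beyond $w_{\rm VM}$, its conditional likelihood cannot increase.

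Second, we solve the guided predictor–corrector sampler in high dimension, for two models with frozen Gaussian errors, any Lipschitz schedule, and a strong corrector whose running time does not grow with the dimension. Each noise level loses all of its entropy exactly at the variance-matched scale. For independent models, the two roots of the matching equation are the unique schedules that maximize the likelihood under the two models. All results hold to leading order in the number of octaves of noise.

## 1. Introduction

Most diffusion models are sampled with guidance [2, 3]. Given a primary denoiser $D_1$ and a reference denoiser $D_0$, the sampler follows
$$D_w=D_0+w(D_1-D_0).\tag{1}$$
The scale $w$ strongly affects the output and is usually set by eye. Backour et al. [1] found a formula for it. They solve
$$\operatorname{Var}\big(D_w(x_t)\big)=\operatorname{Var}(x_0)\tag{2}$$
and recover the published scales of eleven models.

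Why (2) should select a good scale is open. The account in [1] reads $D_1-D_0$ as fresh noise that reduces the discretization error of DDIM. But real models are trained once, so their errors are frozen. The proposed gain also disappears in continuous time. Finally, as its authors point out, the account omits the conditioning information in classifier-free guidance (CFG).

We give a different account, in which guidance spends the sampler's randomness. Each noise level supplies entropy in proportion to the denoising error. Following $D_1-D_0$ consumes entropy in proportion to the variance that it adds. Equation (2) says that the two amounts are equal. Below that scale, guidance chooses among realistic samples those that the primary model prefers. At that scale, no choice is left. Any further alignment must be bought with realism, at a net loss in likelihood.

In summary, we:

- **Prove that variance matching maximizes conditional likelihood** for the sharpened distribution of exact CFG (Theorem 1).
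- **Compute the entropy and likelihood of a guided sampler** with frozen errors, for every Lipschitz schedule (Theorem 2). Variance matching is the critical schedule and the optimal one (Corollary 3).
- **Bound the entropy loss of plain DDPM**, which cannot collapse below the variance-matched scale and obeys the same law to first order (Proposition 4).

## 2. Related Work

**Choosing the guidance scale.** Metzer et al. [4] show that the sharpened distributions trace the optimal trade-off between alignment and divergence, and they express the cost of guided DDPM through Girsanov's theorem. Their frontier does not single out a scale. Chen et al. [5] optimize schedules numerically toward a sharpened target. We know of no earlier result that makes (2) optimal or critical for a fixed pair of models.

**What guidance samples.** Plain guided samplers do not produce the sharpened distribution [6, 7], though Langevin and Feynman–Kac correctors can [8, 9]. High-dimensional analyses have focused on Gaussian mixtures [10, 11]. Ventura et al. [11] use a heuristic random energy model to locate a transition in sampling time. Pfrommer et al. [12] solve the deterministic sampler for a family of mixtures and find bounded collapse.

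**Freezing.** Our transition is of the kind known from the random energy model [13], Gaussian multiplicative chaos [14], and their hierarchical and high-dimensional versions [15, 16]. Its level-by-level form parallels the algorithmic threshold of Addario-Berry and Maillard [17]. The shell decomposition in Appendix A.1 is in the spirit of [18]. What is new is that (2) is the freezing condition, that likelihood peaks there, and that a guided sampler undergoes the transition.

**Dynamics in random landscapes.** The equation in Appendix A.3 is the mode-coupling equation of a particle in a random potential [19]. Its expansion in noncrossing pairings appears in [20], and the link between near-stationarity and the fluctuation–dissipation relation appears in [21]. We use Subag's observation that bulk Hessian statistics hold uniformly in space [22], and the locally stationary laws of [23]. The closest result to our Proposition 5 is Sellke's threshold theorem for spherical spin glasses [24], which is sharp in the low-temperature limit. We need a sharp bound at positive temperature.

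## 3. Background

**Forward process.** We index noise by its variance: $x_t=x_0+\sqrt t\,\xi$, with density $p_t$. The letter $\xi$ always denotes fresh standard Gaussian noise. The ideal denoiser is $D^\star=\mathbb E[x_0\mid x_t]$. We write $\operatorname{Var}$ for the trace of the covariance and $\operatorname{Ent}$ for entropy.

**Sampling.** The guided score is $s_t(x)=(D_w(x)-x)/t$. With $d\tau=-dt$, the predictor–corrector family [25] is
$$dX=\lambda\,s_t(X)\,d\tau+\sqrt\eta\,dB,\qquad \lambda=\tfrac{1+\eta}{2}.\tag{3}$$
This is DDIM plus a Langevin corrector of strength $\eta$. The case $\eta=1$ is DDPM.

**Two tools.** The I-MMSE identity [26] states that
$$I(x_0;x_t)=\tfrac12\int_t^\infty \mathbb E|x_0-D^\star(x_s)|^2\,s^{-2}\,ds.\tag{4}$$
Next, if $\log \mathbb E_Pe^{s\Phi}\le s^2V/2$ for all $s\ge0$, the Donsker–Varadhan inequality gives
$$\mathbb E_Q\Phi\le\sqrt{2V\,\mathrm{KL}(Q\|P)}.\tag{5}$$
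When $Q$ is a joint law and $P$ is the product of its marginals, the divergence is a mutual information [27].

## 4. Exact CFG Peaks at the Variance-Matched Scale

**Data.** Fix $d$, let $n\to\infty$, and let $p=p^{(n)}$ be a distribution on the grid $2^{-n}\mathbb Z^d\cap[0,1)^d$. For a level $u\in[0,1]$, let $Q_u(x)$ be the dyadic cube of side $2^{-\lfloor un\rfloor}$ containing $x$, and let $t_u=4^{-un}$.

> **(A1)** There is a continuous function $h$ such that, for every $u$ and $\delta>0$, the set $\{x:|\log p(Q_u(x))+nh(u)|>\delta n\}$ has $p$-mass at most $e^{-\Omega(n)}$.

This covers quantized densities that are bounded above and below on a compact manifold, Ahlfors-regular fractals, and multifractal laws with i.i.d. digits.

**Prompts.** The prompt is a noisy embedding, $y=\varphi(x_0)+\xi$. Let $u(x,x')$ be $n^{-1}\log_2(1/|x-x'|)$, clipped to $[0,1]$.

> **(A2)** Uniformly in $x,x'$, we have $\langle\varphi(x),\varphi(x')\rangle=2n\,j(u(x,x'))+o(n)$. Here $j$ is continuous, $j(0)=0$, and $0<j(b)-j(a)<h(b)-h(a)$ for $a<b$.

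So the similarity of two embeddings depends on distance, and the prompt reveals only part of the information at each scale. The kernel $2n\int_0^1\exp(-4^{un}|x-x'|^2)\,dj(u)$ is an example. Write $H=h(1)$ and $J=j(1)$.

**Guidance.** Both denoisers are exact: $D_0=\mathbb E[x_0\mid x_t]$ and $D_1=\mathbb E[x_0\mid x_t,y]$. Let $w_{\rm VM}(a,b)$ be the positive solution of (2) after averaging both sides over $t\in[t_b,t_a]$ with the likelihood weight $t^{-2}dt$.

The corrector in (3) has stationary density proportional to $p_t(x\mid y)^wp_t(x)^{1-w}$. As $t\to0$, this converges to the sharpened distribution
$$\pi_w(x)\propto p(x\mid y)^w\,p(x)^{1-w}.$$
For $X\sim\pi_w$, averaging over prompts, define
$$\mathrm{Real}=\mathbb E\log p(X),\qquad \mathrm{Align}=\mathbb E\log\frac{p(X\mid y)}{p(X)},\qquad \mathrm{Div}=\mathbb E\operatorname{Ent}(\pi_w).$$
The conditional log-likelihood of a sample is $\mathrm{Lik}=\mathrm{Real}+\mathrm{Align}$.

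**Theorem 1.** *Assume (A1) and (A2). Let $w_{\rm VM}=\sqrt{H/J}$ and $w_c=\inf_{u>0}\sqrt{h(u)/j(u)}$.*

*(i) For $a<b$,*
$$w_{\rm VM}(a,b)^2\to\frac{h(b)-h(a)}{j(b)-j(a)}.$$
*In particular, $w_{\rm VM}(0,1)\to w_{\rm VM}$.*

*(ii) For $0<w\le w_c$,*
$$\frac{\mathrm{Real}}n\to-H,\qquad \frac{\mathrm{Align}}n\to(2w-1)J,\qquad \frac{\mathrm{Div}}n\to H\Big(1-\frac{w^2}{w_{\rm VM}^2}\Big).$$
*Moreover, $\mathbb E\,\pi_w(A_n)\to0$ for any sets $A_n$ with $p(A_n)\le e^{-\Omega(n)}$.*

*(iii) Suppose $w_c=w_{\rm VM}$, as holds when one scale matches the variance on every range of noise. Then for $w\ge w_{\rm VM}$,*
$$\mathrm{Lik}(w)\le \mathrm{Lik}(w_{\rm VM})-(w_{\rm VM}-1)\big[\mathrm{Align}(w)-\mathrm{Align}(w_{\rm VM})\big]-\mathrm{Div}(w)+o(n).$$
*Both subtracted terms are nonnegative. Hence, to leading order, $w_{\rm VM}$ is the smallest maximizer of the conditional likelihood.*

Up to $w_{\rm VM}$, alignment costs no realism. Past it, each nat of alignment costs at least $w_{\rm VM}$ nats of realism. The proof is in Appendices A.1 and A.2.

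## 5. A Guided Sampler Freezes at the Variance-Matched Schedule

Theorem 1 concerns a corrector run to equilibrium, which can take time exponential in the dimension. We now analyze (3) itself, for any schedule, with a corrector strength that does not grow with the dimension.

### 5.1. Models with frozen errors

**Data.** Let $p=\nu*\mathcal N(0,I)$, where $\nu$ is any law on the ball of radius $R_0\sqrt d$. We sample from $t=1$, starting from $p_1$, down to $t=\varepsilon=e^{-L}$. The level of $t=e^{-uL}$ is $u\in[0,1]$. For small $t$, the posterior covariance is close to $tI$.

**Errors.** For $\beta\in L^2([0,1];\mathbb R^2)$, let $Z_0[\beta]$ be a centered Gaussian field, linear in $\beta$, with
$$\mathbb E\,Z_0[\beta](x)\,Z_0[\beta'](x')=dL\int_0^1\beta(u)\cdot\beta'(u)\,\exp\!\Big(-\frac{e^{uL}|x-x'|^2}{2d}\Big)du.$$
Let $Z_t[\beta]=Z_0[\beta]*\mathcal N(0,tI)$, and let $\omega$ denote the underlying noise. It represents the randomness of training and is drawn once.

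Fix Lipschitz profiles $a_0,a_1:[0,1]\to\mathbb R^2$ with $|a_i|<1$. Model $i$ has
$$p^i_t\propto p_t\,e^{Z_t[a_i]},\qquad D_i=D^\star+t\,\nabla Z_t[a_i].$$
On locally flat data, this is the first-order effect of an error $Z_0[a_i]$ in the learned log-density.

This construction realizes the error model of [1] consistently across noise levels. Each $D_i$ is unbiased, with covariance asymptotic to $tI/m_i$, where $1/m_i=|a_i(u)|^2$. Independent models have $a_0\perp a_1$, and a checkpoint has $a_0\cdot a_1=1/m_1$.

For a Lipschitz schedule $w(u)$, set
$$\alpha(u)=(1-w(u))\,a_0(u)+w(u)\,a_1(u),\qquad c(u)=|\alpha(u)|^2.$$
For independent models, $c=w^2/m_1+(1-w)^2/m_0$, which is the variance factor of [1].

**Observables.** Diversity is the entropy of the output above the noise floor, relative to that of the data:
$$\mathrm{Div}=\frac{\operatorname{Ent}(X_\varepsilon\mid\omega)-\operatorname{Ent}(\sqrt\varepsilon\,\xi)}{\operatorname{Ent}(p_\varepsilon)-\operatorname{Ent}(\sqrt\varepsilon\,\xi)}.$$
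Likelihood under model $i$ is measured against an independent $x_\varepsilon\sim p_\varepsilon$:
$$\mathrm{Lik}_i=\frac1{dL}\,\mathbb E\big[\log p^i_\varepsilon(X_\varepsilon)-\log p^i_\varepsilon(x_\varepsilon)\big].$$

### 5.2. The phase diagram

**Theorem 2.** *Let $d\to\infty$, then $L\to\infty$, then $\eta\to\infty$, where the inner limits are upper limits of the absolute error.*

*(i) At each level $u\in(0,1)$, with the variance taken over inputs and training,*
$$\frac{\operatorname{Var}(D_w(x_t))-\operatorname{Var}(x_0)}{dt}\to c(u)-1.$$
*So variance matching is the condition $c(u)=1$.*

*(ii) The output of the sampler (3) satisfies*
$$\mathrm{Div}\to\int_0^1\big(1-c(u)\big)_+\,du,\qquad \mathrm{Lik}_i\to\int_0^1\frac{a_i(u)\cdot\alpha(u)}{\max\{1,\sqrt{c(u)}\}}\,du.$$

If $a_0\ne a_1$, the equation $c(u)=1$ has two roots, $w_-(u)<0$ and $w_+(u)>1$.

**Corollary 3.** *Suppose that at every level $a_0$ and $a_1$ are linearly independent and $a_1\cdot(a_1-a_0)>0$. Then $w_+$ is the unique schedule that maximizes the limit of $\mathrm{Lik}_1$. If instead $a_0\cdot(a_0-a_1)>0$, then $w_-$ uniquely maximizes the limit of $\mathrm{Lik}_0$. Independent models with nonzero errors satisfy both conditions.*

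The choice $a_0\perp(a_1-a_0)$, where the primary model adds independent structure to the reference, mirrors Theorem 1. Each level's contribution to $\mathrm{Lik}_0$ then stays at $|a_0|^2$ until $c=1$, and falls afterward.

**Proposition 4.** *For DDPM, let $d\to\infty$ and then $L\to\infty$. With $\bar c=\int_0^1c\,du$ and $c_{\max}=\max c$,*
$$\bar c\,\big(1-\sqrt{4\pi c_{\max}}\big)_+^2-o(1)\le1-\mathrm{Div}\le\bar c+o(1).$$

**The main step.** The sampler gains free energy at a rate given by the squared gradient of the guided error along its path. We must show that it cannot linger where this gradient is small. The corrector need not mix, but it does make the law locally stationary, and this is enough.

For a smooth $U$ on $\mathbb R^d$, let
$$\mu(x)=-\Delta U(x)/d,\qquad W(x)=\nabla^2U(x)+\mu(x)I,\qquad \kappa(v)=\frac c{(1+v)^2}.$$
Call $U$ *$(N,c)$-free* on a set if, for all $\ell\le N$ and all $x_1,\dots,x_\ell$ in that set,
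$$\Big|\frac1d\operatorname{tr}\big(W(x_1)\cdots W(x_\ell)\big)-\sum_{\pi}\prod_{\{i,j\}\in\pi}\kappa\Big(\frac{|x_i-x_j|^2}{2d}\Big)\Big|\le\frac1N.$$
The sum is over noncrossing pairings of $\{1,\dots,\ell\}$. Tensor norms below are operator norms. Put $f(c)=c$ for $c\le1$ and $f(c)=2\sqrt c-1$ for $c\ge1$.

**Proposition 5.** *For every $\delta,c_0>0$ there is an $A$ such that, for every $M\ge1$, there is an $N$ with the following property. Let $d\ge N$ and $c\le c_0$. Let $U\in C_c^\infty(\mathbb R^d)$ satisfy $\|\nabla^jU\|\le Md^{1-j/2}$ for $1\le j\le4$. Let $q$ be a probability density with $\sqrt q\in H^1$ and*
$$\int|\nabla\log q-\nabla U|^2\,q\le e^{-AM}d.$$
*If $U$ is $(N,c)$-free on the points within $AM\sqrt d$ of the support of $q$, then*
$$\int|\nabla U|^2\,q\ge(f(c)-\delta)\,d.$$

The proofs are in Appendices A.3–A.6.

## 6. What Freezing Predicts

The comparisons with experiments in this section are interpretations, not theorems.

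**The scale is an information ratio.** In Theorem 1, $w_{\rm VM}^2$ is the information in a sample divided by the information that the prompt carries about it. A prompt carrying 2% of the information calls for $w\approx7$. Richer conditioning calls for less guidance, which agrees with the small scales that [1] reports for image- and action-conditioned video.

**Metrics disagree.** With exact models, the distance to the conditional distribution is smallest at $w=1$, while per-sample likelihood peaks at $w_{\rm VM}$. On SD 3.5 Medium, [1] finds the best FID at $1.6$, the best DINOv2 precision at $4.1$, and the variance-matched scale at $4.14$.

**High noise freezes first.** A constant scale removes all entropy from the levels where it exceeds $w_+(u)$. These are the levels where the two predictions differ most. In [1] they are the first sampling steps, which decide the coarse layout.

## 7. Conclusion

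In the two settings studied here, the variance-matched scale is the point at which guidance has spent all available entropy, and the likelihood of the samples peaks there. This explanation applies to one fixed pair of models, does not involve the step size, and includes conditioning information.

**Limitations and future work.** Our errors are small relative to the total information over many octaves, so they hide effects confined to a few octaves. Theorem 1 assumes Gaussian embedding prompts, and Theorem 2 assumes first-order isotropic errors. When those errors are pure noise, $\mathrm{Lik}_1$ measures agreement with the model rather than with the data. The sharp transition requires a strong corrector. For DDPM we prove only Proposition 4, and for DDIM we prove nothing. We expect both to cross over smoothly, in line with the diversity that real samples keep at the published scales.

# Appendix

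**Contents.** A.1 information in a prompt; A.2 proof of Theorem 1; A.3 locally stationary laws; A.4 regularity of the errors; A.5 proof of Theorem 2; A.6 the optimal schedule and DDPM.

## A. Proofs

### A.1. Information in a prompt

In A.1 and A.2, constants may depend on $d$. Let $B_u(x)$ be the closed ball of radius $\sqrt d\,2^{-\lfloor un\rfloor}$ around $x$. It contains $Q_u(x)$ and lies in the union of a bounded number of nearby cubes of the same size. Hence $\mathbb E_p[p(B_u(x))/p(Q_u(x))]\le C$. With (A1), this gives
$$\log p(B_u(x))=-nh(u)+o(n)\quad\text{in probability}.\tag{6}$$

**Lemma 6.** *Fix $s\ge0$, $a\in[0,1]$ and $\delta>0$. There is a finite set $\mathcal U\subset[a,1]$ such that, for large $n$, the following holds for every law $\nu$ on the grid points of a cube of level $a$. If $x\sim\nu$ and $y=s\varphi(x)+\xi$, then*
$$\mathbb E\min_{u\in\mathcal U}\big\{-\log\nu(B_u(x))+s^2n(J-j(u))\big\}-\delta n\le I(x;y)\le s^2n(J-j(a))+\delta n.$$

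*Proof.* For an independent copy $x'$, the Gaussian channel bound gives $I(x;y)\le s^2\,\mathbb E|\varphi(x)-\varphi(x')|^2/4$. With (A2), this is the upper bound.

For the lower bound, write
$$-I(x;y)=\mathbb E\log\sum_{x'}\nu(x')\exp\Big(s\langle\xi,\varphi(x')-\varphi(x)\rangle-\tfrac{s^2}2|\varphi(x')-\varphi(x)|^2\Big).$$
Let $\mathcal U$ be a fine grid containing $a$ and $1$, and let $u^+$ be the successor of $u$. Fix $x$ and split the sum into the shells $S_u=B_u(x)\setminus B_{u^+}(x)$, with $S_1=B_1(x)$ and $1^+=1$.

On $S_u$ we have $|\varphi(x')-\varphi(x)|^2\ge4n(J-j(u^+))-o(n)$. The set $\varphi(S_u)$ has squared diameter at most $4n(J-j(u))+o(n)$. By Jung's theorem, it lies in a ball whose squared radius is at most half of that.

Replace $\varphi(x)$ in the inner product by the center of this ball. This leaves the expected logarithm of the sum over $S_u$ unchanged. Jensen's inequality then bounds that expectation by
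$$\log\nu(S_u)+s^2n(J-j(u))-2s^2n(J-j(u^+))+o(n).$$
Each such logarithm is $O(\sqrt n)$-Lipschitz in $\xi$. By Gaussian concentration, their expected maximum exceeds the largest expectation by $O(\sqrt n)$. Uniform continuity of $j$ finishes the proof. ∎

The minimum in Lemma 6 is nonnegative, so convergence in probability suffices to bound its mean from below. Take $s=1$ and $\nu=p(\cdot\mid Q_a)$. By (6) and $h(u)-h(a)\ge j(u)-j(a)$,
$$I(x_0;y\mid Q_a)=n(J-j(a))+o(n).\tag{7}$$
Next take $a=0$ and $s\le w_c$, so that $h(u)\ge s^2j(u)$ for all $u$. Then
$$I\big(x_0;\,s\varphi(x_0)+\xi\big)=s^2nJ+o(n).\tag{8}$$

### A.2. Proof of Theorem 1

**The variance-matched scale.** Since $D_0=\mathbb E[D_1\mid x_t]$,
$$\operatorname{Var}(D_w)-\operatorname{Var}(x_0)=w^2\,\mathbb E|D_1-D_0|^2-\mathbb E|x_0-D_0|^2.$$
Apply (4) with and without conditioning on $y$. This gives
$$w_{\rm VM}(a,b)^2=\frac{I(x_0;x_{t_b})-I(x_0;x_{t_a})}{I(y;x_{t_b})-I(y;x_{t_a})}.$$
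The noise $\sqrt{t_u}$ is comparable to the side of $Q_u$. So $\operatorname{Ent}(Q_u\mid x_{t_u})$ and $I(x_0;x_{t_u}\mid Q_u)$ are both $O(1)$, and we may replace $x_{t_u}$ by $Q_u$ at a cost of $O(1)$.

Any law $q$ on $e^{O(n)}$ points has $\mathbb E_q\log^2q=O(n^2)$. Hence (A1) gives $\operatorname{Ent}(Q_u)=nh(u)+o(n)$. By (7), $I(y;Q_u)=nj(u)+o(n)$. This proves (i).

**The free energy.** Let $P_s$ be the law of $s\varphi(x_0)+\xi$, so that prompts have law $P_1$. Define
$$\Lambda(w)=\log\sum_xp(x)\exp\Big(w\langle y,\varphi(x)\rangle-\tfrac w2|\varphi(x)|^2\Big).$$
This function is convex in $w$ and $O(\sqrt n)$-Lipschitz in $y$. By (8), for $s\le w_c$,
$$\mathrm{KL}(P_s\|P_0)=\tfrac{s^2}2\,\mathbb E|\varphi(x_0)|^2-I\big(x_0;s\varphi(x_0)+\xi\big)=o(n).$$
By (5), every $O(\sqrt n)$-Lipschitz function of $y$ therefore has the same mean, up to $o(n)$, under $P_0$ and $P_s$. Since $w_c\ge1$, this includes $P_1$.

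Jensen's inequality under $P_0$ gives $\mathbb E\Lambda(w)\le nw(w-1)J+o(n)$ for all $w\ge0$. Also,
$$\log\frac{dP_w}{dP_0}=\Lambda(w)-nw(w-1)J+o(n).$$
The left side has nonnegative mean under $P_w$. So, under $P_1$,
$$\mathbb E\Lambda(w)=nw(w-1)J+o(n)\qquad(0\le w\le w_c).$$
Compare difference quotients, using this equality on the left of $w$ and the upper bound on the right. Convexity gives $\mathbb E\Lambda'(w)=n(2w-1)J+o(n)$ for $0<w\le w_c$, including the endpoint. Thus
$$\mathrm{Align}=\mathbb E[\Lambda'(w)-\Lambda(1)]=n(2w-1)J+o(n),$$
$$\mathbb E\,\mathrm{KL}(\pi_w\|p)=\mathbb E[w\Lambda'(w)-\Lambda(w)]=nw^2J+o(n).$$

**Realism and diversity.** Let $\Lambda_A$ be $\Lambda$ with the sum restricted to $A_n$. Jensen's inequality gives $\mathbb E_{P_0}\Lambda_A\le nw(w-1)J-\Omega(n)$. The function $|\Lambda_A-\mathbb E_{P_0}\Lambda_A|$ is $O(\sqrt n)$-Lipschitz, so its mean under $P_1$ is $o(n)$. The same holds for $\Lambda$. Therefore $\pi_w(A_n)=e^{\Lambda_A-\Lambda}\to0$ in probability.

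Applying this to the exceptional sets in (A1) with $u=1$ shows that $n^{-1}\log p(X)\to-H$ in probability. Both $\log\pi_w(X)$ and $\max_x|\log(\pi_w(x)/p(x))|$ are $O(n)$ in $L^2$, so the means converge too. Finally, $\mathrm{Div}=-\mathrm{Real}-\mathbb E\,\mathrm{KL}(\pi_w\|p)$. This proves (ii).

**Beyond the transition.** We have
$$\mathrm{Lik}(w)=-\mathbb E\,\mathrm{KL}(\pi_w\|p(\cdot\mid y))-\mathrm{Div}(w).$$
The derivative of the divergence in $w$ is $(w-1)\Lambda''(w)$, and that of the alignment is $\Lambda''(w)\ge0$. Integrate from $w_{\rm VM}$ to $w$, and use $\mathrm{Div}(w_{\rm VM})=o(n)$ from (ii). This gives (iii). Below $w_{\rm VM}$, the limiting likelihood $-H+(2w-1)J$ is strictly increasing. ∎

### A.3. Locally stationary laws

We prove Proposition 5 by running Langevin dynamics from $q$. Local stationarity ties the mean squared displacement to the Jacobian of the flow, and freeness computes that Jacobian. If the gradient were too small, the resulting equation would force the displacement to grow faster than the triangle inequality allows.

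**The limiting equation.** For $\mu\in\mathbb R$ and a continuous function $v\ge0$, define
$$\mathcal R[\mu,c,v](\tau)=e^{-\mu\tau}\sum_{\ell\ge0}\int_{0<s_1<\dots<s_\ell<\tau}\ \sum_\pi\prod_{\{i<j\}\in\pi}\kappa\big(v(s_j-s_i)\big)\,ds.$$
The series is dominated by $e^{2\sqrt{c_0}\tau}$. We claim that there is an integer $T=T(\delta,c_0)$ such that $\mu>f(c)-\delta$ whenever $\mu\ge-1$ and
$$\sup_{\tau\le T}\Big|v(\tau)-\int_0^\tau\mathcal R\Big|\le\frac1T,\qquad \sqrt{v(k)}\le k\sqrt{v(1)}+1\quad(k=1,\dots,T).\tag{9}$$

Suppose not. The functions $\int_0^\tau\mathcal R$ are locally equi-Lipschitz. So a subsequence of counterexamples converges to a triple with $\mu\le f(c)-\delta$ and $v'=\mathcal R\ge0$ on $[0,\infty)$, where $v(0)=0$ and $v$ grows at most quadratically.

Splitting each pairing at the partner of its last point gives
$$\mathcal R'=-\mu\mathcal R+\big(\kappa(v)\mathcal R\big)*\mathcal R,\qquad\mathcal R(0)=1.$$
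By the growth bound, the Laplace transforms are finite for $z>0$. They satisfy
$$\mu=\frac1{\widehat{\mathcal R}(z)}-z+\int_0^\infty e^{-z\tau}\kappa(v)\,v'\,d\tau.$$
Let $z\downarrow0$, and put $\zeta=1+1/v(\infty)\ge1$. Then
$$\mu=\frac1{v(\infty)}+\int_0^{v(\infty)}\kappa=\zeta-1+\frac c\zeta\ge f(c).$$
This contradiction proves the claim. Fix this $T$.

**Conventions.** Let $\rho=d^{-1}\int|\nabla\log q-\nabla U|^2q$. Below, $K$ denotes any constant of the form $e^{CM}$ with $C=C(T,c_0)$. Call a quantity *negligible* if its $L^1$ norm, with $x\sim q$, is at most $K(\rho^{1/4}+d^{-1/2})$. Such a norm becomes arbitrarily small if we choose $A$ large and then $N$ large.

**Integration by parts.** For a vector field $F$, put $\mathcal SF=\operatorname{div}F+F\cdot\nabla U$. Then
$$\Big|\int(\mathcal SF)\,q\Big|=\Big|\int F\cdot(\nabla U-\nabla\log q)\,q\Big|\le\sqrt{\rho d}\,\sup|F|.$$
Suppose $F$ is smooth, $|F|\le K\sqrt d$ and $\|\nabla F\|\le K$. Apply this bound to the field on the left of the identity
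$$\mathcal S\big(F\,\mathcal SF-(F\cdot\nabla)F\big)=(\mathcal SF)^2-\operatorname{tr}\big((\nabla F)^2\big)+F\cdot\nabla^2U\,F.$$
That field has size at most $Kd^{3/2}$, and the last two terms are at most $Kd$ in absolute value. Hence $\int(\mathcal SF/d)^2q\le K(\sqrt\rho+1/d)$, and so
$$\mathcal SF/d\ \text{ is negligible.}\tag{10}$$
Taking $F=\nabla U$ shows that $|\nabla U|^2/d-\mu$ is negligible.

**Conserved quantities.** Run $dX=\nabla U(X)\,d\tau+\sqrt2\,dB$ from $X_0=x$ for time $T$. Its semigroup $P_\tau$ has generator $\mathcal S\nabla$. Put
$$Y_\tau=\nabla_xX_\tau,\qquad v_\tau(x)=\frac{\mathbb E|X_\tau-x|^2}{2d},\qquad R_\tau(x)=\frac{\mathbb E\operatorname{tr}Y_\tau}{d}.$$
Grönwall's inequality gives $\|Y_\tau\|\le K$ and $\|\nabla_xY_\tau\|\le K/\sqrt d$. Also $\mathbb E|X_\tau-x|^2\le Kd$.

It follows that each $O\in\{\mu,v_\tau\}$ satisfies $|\nabla P_sO|\le K/\sqrt d$ and $\|\nabla^2P_sO\|\le K/d$ for $s\le T$. By (10) with $F=d\,\nabla P_sO$, the derivative $\partial_sP_sO$ is negligible. So $P_sO-O$ is negligible.

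The Malliavin derivative of $X_s$ has operator norm at most $K$. By the Gaussian Poincaré inequality, both $\mu(X_s)$ and $|X_{s'}-X_s|^2/2d$ have variance at most $K/d$ given $x$. Their conditional means are $P_s\mu$ and $P_sv_{s'-s}$. Therefore, for $s<s'\le T$,
$$\mu(X_s)-\mu(x)\quad\text{and}\quad\frac{|X_{s'}-X_s|^2}{2d}-v_{s'-s}(x)\quad\text{are negligible.}\tag{11}$$

**Fluctuation and response.** Let $F(x)=\mathbb E[Y_\tau^\top(X_\tau-x)]$. This is the $x$-gradient of $\frac12\mathbb E|X_\tau-z|^2$, evaluated at $z=x$. The backward equation gives
$$\mathcal SF/d=\partial_\tau v_\tau-R_\tau.$$
The field $F$ satisfies the hypotheses of (10), so $\partial_\tau v_\tau-R_\tau$ is negligible.

Next, $Y'=(W(X)-\mu(X)I)Y$, and therefore
$$\frac{\operatorname{tr}Y_\tau}d=e^{-\int_0^\tau\mu(X_s)ds}\sum_{\ell\ge0}\int_{0<s_1<\dots<s_\ell<\tau}\frac1d\operatorname{tr}\big(W(X_{s_\ell})\cdots W(X_{s_1})\big)\,ds.$$
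The $\ell$th term of the sum is at most $(2MT)^\ell/\ell!$ in absolute value. With probability tending to one as $d\to\infty$, the path stays within $(MT+2\sqrt T)\sqrt d$ of $x$, where freeness applies if $A$ is large.

Use freeness for the terms with $\ell\le N$, and then use (11) and the fact that $\kappa$ is bounded and Lipschitz. This shows that $R_\tau(x)$ equals $\mathcal R[\mu(x),c,v_\cdot(x)](\tau)$ up to a negligible term and an error that vanishes as $N\to\infty$ for fixed $M$.

**Conclusion.** Integrate the last two estimates over $\tau\in[0,T]$. For $A$ and then $N$ large, the following hold for all $x$ outside a set of $q$-measure $\delta$:

- the first condition in (9), by Markov's inequality;
- the second condition in (9), by (11) and the triangle inequality along $X_0,X_1,\dots,X_k$;
- $\mu(x)\ge-1$ and $|\nabla U(x)|^2/d\ge\mu(x)-\delta$.

The claim gives $\int|\nabla U|^2q\ge(1-\delta)(f(c)-2\delta)\,d$. Renaming $\delta$ proves Proposition 5. ∎

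### A.4. Regularity of the errors

From now on, $C$ depends only on $R_0$, $a_0$, $a_1$ and the schedule. The constant $C_\eta$ may also depend on $\eta$.

**Derivatives.** Put $y=te^{uL}$, so that $L\,du=dy/y$. Gaussian convolution shows that the covariance of $Z_t[\beta]$ at separation $\sqrt t\,z$ is
$$dL\int_0^1|\beta(u)|^2\Big(1+\frac{2y}d\Big)^{-d/2}\exp\Big(-\frac{y|z|^2}{2(d+2y)}\Big)du.\tag{12}$$
Differentiating gives, for a unit vector $e$, $1\le j\le5$ and $d\ge20$,
$$\operatorname{Var}\partial_e^jZ_t[\beta]\le Cd\,(dt)^{-j}A_t[\beta],\qquad A_t[\beta]=L\int_0^1|\beta(u)|^2\frac{y}{(1+y)^6}\,du.\tag{13}$$

**Lemma 7.** *Let $Z$ be a smooth centered stationary Gaussian field whose directional derivatives of orders $i=j,j+1$ have variance at most $Ad\,(dt)^{-i}$. Put $M(x)=(dt)^{j/2}\|\nabla^jZ(x)\|/d$.*

*(a) Over any ball of radius $R\sqrt{dt}$ with $R\ge2$, we have $\mathbb E\sup M\le C\sqrt{A\log R}$.*

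*(b) Every random point $X$, however it depends on $Z$, satisfies*
$$\mathbb EM(X)^2\le CA\log\big(2+\mathbb E|X|^2/(dt)\big).$$

*Proof.* The function $M(x)$ is the supremum over $e$ of $|(dt)^{j/2}\partial_e^jZ(x)/d|$. This process has variance at most $A/d$. Its increments have standard deviation at most $C\sqrt{A/d}\,(|x-x'|/\sqrt{dt}+|e-e'|)$. Dudley's bound gives (a). Gaussian concentration and a union bound over $R=2^k$ show that $\sup_x[M(x)^2-CA\log(2+|x|^2/(dt))]$ has mean at most $CA$. Jensen's inequality gives (b). ∎

**Bounds along the sampler.** We have $|\nabla\log p_t(x)|\le|x|+R_0\sqrt d$. By Lemma 7(b), the remaining drift has $L^2$ norm at most $Ct^{-1/2}\big(\sqrt{d\log(e/t)}+\|X_t\|_{L^2}\big)$. Both coefficients are integrable on $(0,1)$. Grönwall's inequality, applied to the stopped process, gives $\mathbb E|X_t|^2\le C_\eta d$. Consequently,
$$\mathbb E\big|\nabla Z_t[\beta](X_t)\big|^2\le C_\eta\,\frac{dL}t\,A_t[\beta].\tag{14}$$

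Write $s_t=g_t+r_t$ with $g_t=\nabla Z_t[\alpha]$. At level $u$, the remainder is $r_t=\nabla\log p_t+\nabla Z_t[\beta]$, where
$$\beta(u')=(w(u)-w(u'))(a_1(u')-a_0(u')).$$
Since $|\beta(u')|\le C|u'-u|$, we have $A_t[\beta]\le C/L^2$. So (14) gives
$$\int_\varepsilon^1\mathbb E|r_t(X_t)|^2\,dt\le C_\eta d.\tag{15}$$

**Lemma 8.** *Fix $u\in(0,1)$ and $N$, and let $L$ be sufficiently large. For every fixed $R$, with probability tending to one as $d\to\infty$, the function $U(x)=Z_t[\alpha](\sqrt t\,x)$ with $t=e^{-uL}$ is $(N,c(u))$-free on the ball of radius $R\sqrt d$.*

*Proof.* Fix $x_1,\dots,x_\ell$, and compress the Hessians to a subspace of dimension $d-\ell$ orthogonal to all $x_i-x_j$. By (12), the compressed entries have covariance
$$d^{-1}\kappa_{ij}(\delta_{ab}\delta_{ce}+\delta_{ac}\delta_{be}+\delta_{ae}\delta_{bc}).$$
With $v=|x_i-x_j|^2/2d$, the coefficients converge uniformly as $d\to\infty$ and then $L\to\infty$:
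$$\kappa_{ij}\to\int_0^\infty c(u)\,y\,e^{-y(1+v)}\,dy=\frac{c(u)}{(1+v)^2}.$$
The first term of the covariance is a random multiple of the identity, which centering removes. The traceless parts are therefore distributed as bounded linear combinations of $\ell$ independent traceless GOE matrices, with covariances $\kappa_{ij}$.

By Voiculescu's theorem [28], normalized traces of words in independent GOE matrices converge to the corresponding sums over noncrossing pairings. A fixed deviation has probability at most $e^{-Kd}$ for every $K$, once $d$ is large. Indeed, the operator norms are bounded by a constant $C_K$ except with such probability. On that convex set, a normalized trace is $O(1/d)$-Lipschitz in the underlying standard Gaussians, so it concentrates at speed $d^2$.

By Lemma 7 and Gaussian concentration, with high probability $\|\nabla^2U\|=O(1)$ and $\|\nabla^3U\|=O(d^{-1/2})$ throughout the ball. Compression then changes a normalized trace by $O(1/d)$, and moving the points by $\delta\sqrt d$ changes it by $O(\delta)$. A union bound over a net of size $e^{O(d)}$ completes the proof. ∎

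### A.5. Proof of Theorem 2

**Variance matching.** At level $u$, we have $D_w-D^\star=t\nabla Z_t[\beta]$ with $\beta=(1-w(u))a_0+w(u)a_1$. This has mean zero at every input. By (12), its covariance is
$$tI\int|\beta|^2(1+2y/d)^{-d/2-1}\,dy=t\,(c(u)+o(1))\,I.$$
Also, $\mathbb E|x_0-D^\star|^2=dt-t^2\,\mathbb E|\nabla\log p_t|^2=dt\,(1+O(t))$. The law of total variance gives (i).

**The response of the sampler.** Until stated otherwise, $\eta$ is fixed, and $o(1)$ refers to $d\to\infty$ followed by $L\to\infty$. Norms and inner products of profiles are those of $L^2([0,1];\mathbb R^2)$ unless indicated.

Since $\operatorname{Ent}(X_\varepsilon)\le C_\eta d$, define $b\ge0$ by $b\,dL/2=C_\eta d-\operatorname{Ent}(X_\varepsilon\mid\omega)$. Then $I(\omega;X_\varepsilon)\le b\,dL/2$. Since $\operatorname{Var}Z_\varepsilon[\beta]\le dL\|\beta\|^2$, inequality (5) gives
$$\big|\mathbb E\,Z_\varepsilon[\beta](X_\varepsilon)\big|\le dL\,\|\beta\|\sqrt b.$$
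So there is a profile $\theta$ with
$$\mathbb E\,Z_\varepsilon[\beta](X_\varepsilon)=dL\,\langle\beta,\theta\rangle\quad\text{for all }\beta,\qquad\|\theta\|^2\le b.\tag{16}$$
We show next that $b$ is bounded. It follows that
$$\mathrm{Div}=1-b+o(1),\qquad\mathrm{Lik}_i=\langle a_i,\theta\rangle+o(1),\tag{17}$$
where the second equality uses $|\log p_\varepsilon(x)|\le C(d+|x|^2)$.

**Growth of the free energy.** Let $q_t$ be the density of $X_t$ given $\omega$. For a diffusion with constant nondegenerate noise, finite initial entropy and second moment, and drift square-integrable under its own law, the Fisher information is integrable in time and the entropy obeys the chain rule [29, §7.4; 30, §10.1]. Thus
$$\frac d{d\tau}\operatorname{Ent}(q_t)=\int\Big(-\lambda\,s\cdot\nabla\log q+\frac\eta2|\nabla\log q|^2\Big)q.\tag{18}$$
Since $\partial_\tau Z_t=-\frac12\Delta Z_t$, Itô's formula and integration by parts give
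$$\frac d{d\tau}\int Z_t[\alpha]\,q_t=\int\Big(\lambda\,s\cdot g+\frac{1-\eta}2\,g\cdot\nabla\log q\Big)q.\tag{19}$$
The sum of the right sides is
$$\int\Big(\frac12|g|^2+\frac\eta2|g-\nabla\log q|^2+\lambda\,r\cdot(g-\nabla\log q)\Big)q.$$
Define
$$\mathcal A=\frac1{dL}\int_\varepsilon^1\mathbb E|g_t(X_t)|^2dt,\qquad\mathcal E=\frac1{dL}\int_\varepsilon^1\mathbb E|(g_t-\nabla\log q_t)(X_t)|^2dt.$$
Integrate in time, and absorb the term in $r$ by Young's inequality and (15). This yields
$$\langle\alpha,\theta\rangle-\frac b2\ge\frac{\mathcal A}2+\frac{\eta\,\mathcal E}4-o(1).\tag{20}$$
The left side is at most $\|\alpha\|\sqrt b-b/2$. Hence, with $C$ independent of $\eta$,
$$b\le C+o(1),\qquad\mathcal A\le C+o(1),\qquad\mathcal E\le C/\eta+o(1).\tag{21}$$

**Each range of noise has limited entropy.** We claim that, for every Lipschitz $\beta$,
$$\langle\beta,\theta\rangle\le\|\beta\|_{L^1}+o(1).\tag{22}$$
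Since $\|\theta\|$ is bounded, we may approximate $\beta$ by step functions. So it suffices to treat a unit vector times the indicator of $[u_0,u_1]$. Put $t'=\min\{1,Le^{-u_0L}\}$, $t''=e^{-u_1L}$ and $X'=X_\varepsilon+\sqrt{t''}\,\xi$. Let $\omega'$ be the part of $\omega$ with $u\ge u_0$.

By (12), the derivatives of $Z_\varepsilon[\beta]$ of order $i$ have variance at most $Cd\,(dt'')^{-i}$. Lemma 7(b), applied along the segment from $X_\varepsilon$ to $X'$, gives
$$\mathbb E\big|Z_\varepsilon[\beta](X')-Z_\varepsilon[\beta](X_\varepsilon)\big|\le C_\eta d\sqrt L.$$

Next, $I(\omega';X')\le I(\omega';X_{t'})+I(\omega';X'\mid X_{t'})$. The first term vanishes if $t'=1$. Otherwise, compare the sampler with the one in which $\omega'$ is set to zero. For $t\ge t'$, the removed part of the drift has $A_t\le CL^{-5}$. Girsanov's theorem and (14) give $I(\omega';X_{t'})\le C_\eta dL^{-3}$.

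By (14), $\mathbb E|X_\varepsilon-X_{t'}|^2\le C_\eta dLt'$. The Gaussian channel bound then gives
$$I(\omega';X'\mid X_{t'})\le\frac d2\log\Big(1+\frac{C_\eta Lt'}{t''}\Big)\le\frac{dL}2\,(u_1-u_0+o(1)).$$
The field $Z_\varepsilon[\beta]$ depends only on $\omega'$ and has variance at most $dL(u_1-u_0)$. Now (5) proves (22).

**The sampler sees a regular field at most levels.** Fix an offset $a\in[0,1)$. For $0\le k<\lfloor L\rfloor$, let
$$t_k=e^{-k-a},\qquad z_k=X_{t_k}+\eta\sqrt{t_k}\,\xi_k.$$
Bound the entropy of each increment $z_k-z_{k-1}$ by that of a Gaussian. For $\eta\ge2$, this gives
$$I(\omega;(z_k))\le C_\eta d+\sum_{k\ge1}\frac d2\log\frac{\mathbb E|z_k-z_{k-1}|^2}{d\eta^2t_k}.$$
By (3), the ratio inside the logarithm is at most $C\big(1+d^{-1}\int_{t_k}^{t_{k-1}}\mathbb E|s_t|^2dt\big)$. So (15) and (21) give $I(\omega;(z_k))\le(C+o(1))\,dL$.

Let $M_k(z)$ be the supremum of $(dt_k)^{j/2}\|\nabla^jZ_{t_k}[\alpha](x)\|/d$ over $1\le j\le4$ and $|x-z|\le\eta^3\sqrt{dt_k}$. For deterministic centers, Lemma 7(a) gives $\mathbb EM_k\le C\sqrt{\log\eta}$.

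Apply Cauchy–Schwarz separately to each layer $du$ in (13). It shows that normalized directional derivatives at levels $k$ and $k'$ have covariance at most $Cd^{-1}e^{-|k-k'|/2}$ in absolute value. Thus, for deterministic centers, $\sum_kM_k$ is a supremum of centered Gaussian variables of variance at most $CL/d$. Gaussian concentration and (5) now give, for the random centers,
$$\frac1L\sum_k\mathbb EM_k(z_k)\le C\sqrt{\log\eta}+o(1).\tag{23}$$

**Applying Proposition 5.** Fix $\delta>0$. Choose $k$ and $a$ uniformly at random, so that the level $u$ of $t=t_k$ is asymptotically uniform on $[0,1]$. Condition on $(\omega,z_k)$, and use the coordinate $x=(X_t-z_k)/\sqrt t$. The conditional density and the potential are
$$\tilde q(x)\propto q_t(z_k+\sqrt t\,x)\,e^{-|x|^2/2\eta^2},\qquad U(x)=Z_t[\alpha](z_k+\sqrt t\,x)-Z_t[\alpha](z_k).$$
On average, $\int|x|^2\tilde q=\eta^2d$ and $\int|\nabla\log\tilde q-\nabla U|^2\tilde q\le(2\mathcal E+2\eta^{-2}+o(1))\,d$.

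By Markov's inequality, (21) and (23), the following hold with probability tending to one in the triple limit:
$$M_k(z_k)\le(\log\eta)^{2/3},\qquad\int|x|^2\tilde q\le\eta^3d,\qquad\int|\nabla\log\tilde q-\nabla U|^2\tilde q\le\frac d{\sqrt\eta}.$$
Since $\mathbb E|z_k|^2\le C_\eta d$, Lemma 8 also applies. For any $N$ depending only on $\eta$ and $\delta$, it shows that $U$ is $(N,c(u))$-free on $\{|x|\le\eta^3\sqrt d\}$ with probability tending to one.

Let $\chi$ be a smooth cutoff with values in $[0,1]$, equal to $1$ on $[0,\frac14]$ and to $0$ on $[1,\infty)$. Replace $U$ by $\chi(|x|^2/(\eta^6d))\,U$. It then satisfies the global derivative bounds with $M=C(\log\eta)^{2/3}$.

Replace $\tilde q$ by the normalization of $\chi(|x|^2/(\eta^4d))^2\,\tilde q$. The normalizing constant is at least $1-4/\eta$, and the new relative Fisher information is at most $Cd/\sqrt\eta$.

For large $\eta$, we have $C/\sqrt\eta\le e^{-AM}$ and $\eta^2+AM<\eta^3/2$. So Proposition 5 applies. For the original $U$ and $\tilde q$, it gives
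$$\int|\nabla U|^2\tilde q\ge(1-4/\eta)\big(f(c(u))-\delta\big)\,d.$$
We have $|\nabla U|^2=t|g_t|^2$ and $\mathcal A=\int_0^1(t/d)\,\mathbb E|g_t|^2du$, and the integrand is nonnegative on the exceptional event. Since $\delta$ is arbitrary,
$$\mathcal A\ge\int_0^1f(c(u))\,du-o(1).\tag{24}$$
Here and in the next paragraph, $o(1)$ refers to the triple limit.

**Matching the bounds.** Let $\theta^\star=\alpha/\max\{1,|\alpha|\}$ and $\beta=\alpha-\theta^\star$. Then $\|\beta\|_{L^1}+\frac12\|\theta^\star\|^2=\frac12\int f(c)$. By (22),
$$\langle\alpha,\theta\rangle-\frac b2\le\frac12\int f(c)-\frac12\|\theta-\theta^\star\|^2-\frac12\big(b-\|\theta\|^2\big)+o(1).$$
By (20) and (24), the left side is at least $\frac12\int f(c)-o(1)$. Both subtracted terms are nonnegative by (16), so both vanish in the limit. Thus $\theta\to\theta^\star$ and $b\to\int\min\{1,c\}\,du$. Equation (17) gives (ii). ∎

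### A.6. The optimal schedule and DDPM

**Proof of Corollary 3.** We maximize the integrand at each level. On $[w_-,w_+]$ it equals $a_1\cdot\alpha$, which is strictly increasing in $w$. Outside this interval, it equals $|a_1|$ times the cosine of the angle between $\alpha$ and $a_1$. As $w$ varies, $\alpha$ traces a line that misses the origin and passes through $a_1$ at $w=1$. So the angle increases strictly as $w$ moves away from $1$. The unique maximum is therefore at $w_+$, which is Lipschitz in $u$. Exchanging the models gives the second statement. ∎

**Proof of Proposition 4.** Take $\eta=1$. By (15) and (19), $\langle\alpha,\theta\rangle=\mathcal A+o(1)$. The integrand in (18) is at least $-\frac12|s|^2$, so $b\le\mathcal A+o(1)$. Combining these with (16) gives
$$b-o(1)\le\mathcal A\le\sqrt{\bar c\,b}+o(1).$$
Hence $b\le\bar c+o(1)$ and $\mathcal A\le\bar c+o(1)$. By (17), this proves the upper bound.

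For the lower bound, fix a deterministic path $(x_t)$. The variable $\int|g_t(x_t)|^2dt$ has the form $\sum_i\lambda_i\xi_i^2$, and (12) gives $\sum_i\lambda_i=dL(\bar c+o(1))$.

By (12), each coordinate of $g_t$ has variance at most $c_{\max}/t$. The spectral representation of the field then gives
$$\|\operatorname{Cov}(g_t(x),g_{t'}(x'))\|\le\frac{2c_{\max}}{t+t'}.$$
By Hilbert's inequality, $\max_i\lambda_i\le2\pi c_{\max}$. The lower tail of the quadratic form is therefore sub-Gaussian with
$$V=2\sum_i\lambda_i^2\le4\pi c_{\max}\,dL\,(\bar c+o(1)).$$
By Girsanov's theorem, the information between $\omega$ and the sampler's path is at most $\frac12dL(\mathcal A+o(1))\le\frac12dL(\bar c+o(1))$. So (5) gives
$$\mathcal A\ge\bar c\,\big(1-\sqrt{4\pi c_{\max}}\big)-o(1).$$
Finally, $b\ge\mathcal A^2/\bar c-o(1)$ when $\bar c>0$, and the case $\bar c=0$ follows from $b\ge0$. ∎
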